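# An Exponential Depth Hierarchy for Sigmoidal Circuits with Analog or Boolean Inputs and Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that each layer of a sigmoidal network is worth an exponential increase in size. For every fixed depth $d$ we construct circuits of depth $d+1$ and size $n$, built from the standard sigmoid, that circuits of depth $d$ and size $2^{n^{\Omega(1)}}$ cannot simulate. The shallow circuit may use splines, or smooth gates such as the sigmoid, the exponential and the Gaussian. Its weights may be arbitrary real numbers.

The separation holds for tight approximations of a polynomial and for classification, where the shallow circuit hardly beats guessing. If the weights of a shallow sigmoidal circuit are at most exponential in its size, the separation also holds for uniform approximation of a $[0,1]$-valued function with error almost $1/2$.

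Finally, we obtain the same hierarchy for boolean functions, with size measured by the number of gates. This requires neither a bound on the weights nor a gap between accepting and rejecting outputs.

## 1 Introduction.

We study the cost of removing one layer from a feedforward network whose gates compute the standard sigmoid $\sigma(x)=1/(1+e^{-x})$ or a related function. We use the circuit model of (DasGupta and Schnitger, 1992).

A *circuit* $C$ is a directed acyclic graph with one sink. Every node $v$ other than an input forms the sum $u_v=\sum_i w_iy_i-t_v$ from the values $y_i$ of its predecessors. The $w_i$ are *weights* and $t_v$ is a *threshold*. The sink outputs its sum, which we denote by $f_C$. The other such nodes are *gates* and have value $\gamma_v(u_v)$. The *size* of $C$ is the number of nodes other than inputs, and its *depth* is the length of a longest path. Thus depth $d$ means $d-1$ *hidden layers*. Edges may skip layers.

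DasGupta and Schnitger showed that $\sigma$, splines, rational functions and many other gates are interchangeable for tight approximations. Their simulations multiply depth by a constant and assume weights at most exponential in the size. Their lower bounds for $\sigma$ count oscillations, which separates two fixed depths only polynomially. They asked for a count that does not depend on the weights.

Exponential separations are now known between depths 2 and 3 (Eldan and Shamir, 2016), and between fixed and growing depth (Telgarsky, 2016). Safran (2026) separated all adjacent depths for the gate $\max(0,x)$. He finds a region on which the first layer is affine and merges this layer into the next one. A sigmoidal layer cannot be merged in this way, and Safran reports no earlier exponential separation of fixed depths above 2 for any standard non-polynomial gate.

We address two questions.

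- Can other gate functions, or unbounded weights, make up for one missing layer?
- Can they do so when the inputs are boolean?

The answer is negative for the following circuits.

**Definition 1.1**

**(a)** *The gates of a* spline circuit *of size $s$ are continuous piecewise polynomials with at most $s$ knots and degree at most $s$. Coefficients, weights and thresholds are arbitrary reals.*

**(b)** *A Lipschitz function $\gamma:\mathbb R\to\mathbb R$ is* spline-like *if, for each $b\ge1$, it is uniformly within $2^{-b}$ of a continuous spline with $O(b)$ knots and degree $O(b)$. A* moderate circuit *of size $s$ takes its gates from a fixed finite set of spline-like functions and has weights of absolute value at most $2^s$.*

**(c)** *Analytic functions $g_1,\dots,g_l$ on $\mathbb R$ form a* Pfaffian chain *if each $g_j'(t)$ is a polynomial in $t,g_1(t),\dots,g_j(t)$. A* Pfaffian circuit *takes its gates from a fixed Pfaffian chain. Weights and thresholds are arbitrary reals.*

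The functions $\sigma$, $\tanh$, softplus, SiLU, GELU and the Gaussian fall under both (b) and (c). The exponential and $\arctan$ fall under (c).

In the three theorems below, $d\ge2$ is fixed, $c=2^{-O(d)}$ is a positive constant, $n$ is sufficiently large, and
$$s=2^{\lceil n^c\rceil}.$$
Stated sizes and depths are upper bounds.

### 1.1 Tight approximations.

**Theorem 1.1** *There is an explicit polynomial $p:[-1,1]^n\to[-\frac12,\frac12]$ of degree at most $n$ with the following properties.*

**(a)** *For every $0<\varepsilon<1$, a $\sigma$-circuit of depth $d+1$ and size $n$ approximates $p$ uniformly within $\varepsilon$. Its weights and thresholds are bounded by $(2/\varepsilon)^n$.*

**(b)** *Every spline circuit and every moderate circuit of depth $d$ and size $s$ has error at least $2^{-n-1}$ on all but a fraction $1/s$ of the cube.*

**(c)** *Every Pfaffian circuit of depth $d$ and size $s$ has error at least $2^{-s^3}$ on all but a fraction $1/s$ of the cube.*

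Up to the polynomial in the exponent, the error in (c) is the tight error $2^{-s}$ of DasGupta and Schnitger. The target has low degree, so its hardness is not caused by oscillation.

### 1.2 Constant error.

**Theorem 1.2**

**(a)** *Some $\sigma$-circuit of depth $d+1$, size $n+1$ and weights $2^{O(n^2)}$ computes a function $g:[-1,1]^{n+1}\to[0,1]$ for which every spline circuit and every moderate circuit of depth $d$ and size $s$ has uniform error at least $\frac12-2^{-n}$.*

**(b)** *There is a distribution of labeled points, with a density on $[-1,1]^{n+1}$, whose labels are always predicted by the sign of a $\sigma$-circuit of depth $d+1$ and size $n$. The sign of any Pfaffian circuit of depth $d$ and size $s$ is correct with probability at most $\frac12+\frac1s$.*

In (a) the constant function already achieves error $\frac12$. As in the separations of Telgarsky and Safran, very small scales are involved. Working only at polynomial scales leads to open problems on threshold circuits (Vardi and Shamir, 2020).

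### 1.3 Boolean functions.

The polynomial $p$ is a multiple of a homogeneous polynomial $P$ with integer coefficients. For $X\in\{0,1\}^{2N}$, let $\langle X\rangle$ be the number of ones in $X$ minus $N$. Consider
$$B_N=\{(X_1,\dots,X_n,Y)\in(\{0,1\}^{2N})^{n+1}:\ \langle Y\rangle>P(\langle X_1\rangle,\dots,\langle X_n\rangle)\}.$$
This language is modeled on the squaring language that DasGupta and Schnitger used to separate $\sigma$ from the binary threshold. A circuit *recognizes* $B_N$ if its output is positive exactly on $B_N$. It has *separation* $\eta$ if all its outputs have absolute value at least $\eta$.

**Theorem 1.3**

**(a)** *For every $N\ge2$, a $\sigma$-circuit of depth $d+1$, size $n$ and weights $N^{\mathrm{poly}(n)}$ recognizes $B_N$ with separation $\frac14$.*

**(b)** *If $N\ge2^{n^2}$, no spline circuit of depth $d$ and size $s$ recognizes $B_N$. No moderate circuit of this depth and size does so with separation $2^{-s}$.*

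**(c)** *If $N\ge2^{s^4}$, no Pfaffian circuit of depth $d$ and size $s$ recognizes $B_N$.*

For polynomial weights and inverse polynomial separation, depths 2 and 3 are separated exponentially by (Hajnal *et al.*, 1993) together with (Maass *et al.*, 1991). The lower bounds for larger depth proved or surveyed in (Li *et al.*, 2026) are polynomial. We know of no earlier superpolynomial separation between two fixed depths above 2 for sigmoidal circuits computing boolean functions.

The gap in Theorem 1.3 is exponential in the size of the deeper circuit. As with the squaring language, both sizes are far below the number of input bits. So the theorem does not separate classes of polynomial-size threshold circuits.

Section 2 constructs $P$. Section 3 shows that no level set of a shallow circuit has nearly the same Taylor expansion as the graph of $p$. Section 4 shows that staying close to this graph would force such an expansion. Section 5 converts boolean circuits into analog ones.

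## 2 The hard polynomials.

Fix $h\ge0$. We will take $h=d-1$, except in Theorem 1.2 (a), where $h=d-2$. Constants in $O(\cdot)$ may depend on $d$ and on the fixed gate set. Put $m=\lceil n^c\rceil$.

Variables come in two types. The *bidegree* $a\in\mathbb N^2$ of a monomial lists its degrees in the two types, and $|a|$ is its total degree. We write $f_a$ for the part of $f$ of bidegree $a$.

**Definition 2.1** *Let $k_{-1}=k_0=1$ and $k_{j+1}=k_{j-1}+r_jk_j$, where $r_0=m$ and $r_j=k_j^5$ for $j\ge1$. Let $T_0$ be a variable of the first type and $T_{-1}$ a variable of the second type. Set*
$$P_j=\sum_{i=1}^{r_j^3}T_j^{(i)},\qquad T_{j+1}=T_{j-1}\cdot P_j^{\,r_j}.$$
*The $T_j^{(i)}$ are copies of $T_j$. These copies and the factor $T_{j-1}$ have pairwise disjoint variables. Finally,*
$$P=P_{h+1},\quad k=k_{h+1},\quad r=r_{h+1},\quad K=rk=k^6,\quad p=\frac{P}{2P(\mathbf 1)},$$
*where $\mathbf 1=(1,\dots,1)$.*

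Each $T_j$ is bihomogeneous of degree $k_j$ and is divisible by a variable. The number of variables of $P$ lies between $k^{15}$ and $m^{2^{O(h)}}$. We choose $c$ so that this number is at most $\sqrt n$, and we add unused variables to reach $n$. Then $m<K\le n^{1/5}$ and $K=m^{O(1)}$. An induction gives $P(\mathbf 1)\le n^k$.

Set $\eta_{h+2}=0$, $\eta_{h+1}=1/k_{h+2}$ and $\eta_{j-1}=r_j\eta_j+\eta_{j+1}$. The quantity $k_{j+1}\eta_j+k_j\eta_{j+1}$ does not depend on $j$, so it equals 1. Hence, for $0\le j\le h+1$,
$$\eta_j\ge\frac1{2k_{j+1}},\qquad r_j\eta_j\le\eta_{j-1}\le1. \tag{1}$$
Define the *charge* of $a\in\mathbb R^2$ as $\chi(a)=\eta_0a_1-\eta_{-1}a_2$. The charge of a bihomogeneous polynomial is that of its bidegree. By induction, $\chi(T_j)=(-1)^j\eta_j$.

**Lemma 2.1** *If $0\le j\le h+1$, $a\in\mathbb N^2$ and $0<|a|<k_{j+1}$, then $|\chi(a)|\ge1/(2k_{j+1})$.*

**Proof.** Let $\beta_j$ be the bidegree of $T_j$. Since $\beta_{j+1}=\beta_{j-1}+r_j\beta_j$, the vectors $\beta_j,\beta_{j+1}$ form a basis of $\mathbb Z^2$. Write $a=\xi\beta_j+\zeta\beta_{j+1}$. From $0<\xi k_j+\zeta k_{j+1}<k_{j+1}$ we get $\xi\ne0$ and $\xi\zeta\le0$. Thus $|\chi(a)|=|\xi\eta_j-\zeta\eta_{j+1}|\ge\eta_j$. ♠

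**Proof of Theorem 1.1 (a).** Divide each $T_j$ and $P_j$ by its value at $\mathbf 1$. All values on the cube then lie in $[-1,1]$, and sums become averages. What remains are at most $\sqrt n$ products $ab^{q-1}$ with $q\le k$, arranged in $h+1$ layers.

By interpolation, $ab^{q-1}$ is a linear combination of the powers $(b+ia)^q$, $0\le i\le q$, with coefficients $2^{O(q\log q)}$. To compute a power we use the standard difference quotient
$$\frac1{t^q\sigma^{(q)}(\tau)}\sum_{l=0}^q(-1)^{q-l}\binom ql\sigma(\tau+ltz)=z^q\,\frac{\sigma^{(q)}(\tau')}{\sigma^{(q)}(\tau)},\qquad|\tau'-\tau|\le qt|z|.$$
Cauchy's estimate gives $|\sigma^{(i)}|=O(i!)$. For odd $i$, the value $\sigma^{(i)}(0)$ is a non-zero multiple of $2^{-i-1}$. So for either parity of $q$, some $\tau\in[0,1]$ satisfies $|\sigma^{(q)}(\tau)|\ge2^{-O(q\log q)}$.

One layer of $O(q^2)$ gates therefore computes $ab^{q-1}$ on $[-2,2]^2$ within $t\,2^{O(q\log q)}$. Each later product amplifies errors by at most $2^{O(k)}$. Choosing $t=\varepsilon2^{-O(k\log k)}$ gives error $\varepsilon$ with $h+1$ hidden layers, size $O(k^2\sqrt n)\le n$, and weights $2^{O(k^2\log k)}\varepsilon^{-k}$. ♠

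The next observation follows the spline simulation of DasGupta and Schnitger.

**Proposition 2.1** *A moderate circuit of depth $d$ and size $s$ is uniformly within $2^{-s-1}$ of a spline circuit of depth $d$ and size $O(s)$.*

**Proof.** Replace every gate by a spline with error $2^{-b}$. Each layer amplifies errors by $O(s2^s)$, so $b=O(s)$ suffices. ♠

The six functions listed after Definition 1.1 are indeed spline-like. Each is analytic with at most linear growth in the strip $|\mathrm{Im}\,z|<1$, and is within $O(e^{-|x|/2})$ of an affine function on each half-line. Use Taylor polynomials of degree $O(b)$ on $O(b)$ intervals of length $\frac12$, use affine tails, and restore continuity by small affine corrections.

## 3 A rank measure.

Comparing networks through Taylor expansions appears in (Rolnick and Tegmark, 2018). Forcing a loss of rank through imbalanced factors is the idea of (Limaye *et al.*, 2021), who obtained a superpolynomial depth hierarchy for arithmetic circuits. Their Diophantine choice of imbalances was refined in (Bhargav *et al.*, 2022). As we recall it, letting polynomials act on a bigraded space and reordering their factors is the method of (OpenAI, 2026). We use a weighted form of these ideas that tolerates numerical error.

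Let $A=\mathbb R[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, with the squarefree monomials as an orthonormal basis. Polynomials act on $A$ by multiplication. Let $A_a$ be the part of bidegree $a$, and set
$$\mu(a)=e^{-\chi(a)}\Big/\prod_i\bigl(1+e^{-\chi(x_i)}\bigr).$$
Then $\sum_a\mu(a)\dim A_a=1$.

**Definition 3.1** *For $f$ of bidegree $b$, let*
$$\rho(f)=\sum_a\mu(a+b/2)\cdot\mathrm{rank}(f:A_a\to A_{a+b}).$$

Clearly $\rho(1)=1$. The measure is unchanged by non-zero scalar factors and is subadditive within a bidegree. Since ranks multiply under tensor products, it is multiplicative for polynomials in disjoint variables and ignores unused variables. Moreover,
$$\rho(fg)\le e^{-|\chi(g)|/2}\rho(f). \tag{2}$$
To see this, let $g$ have bidegree $b'$. The rank of $fg$ on $A_a$ is at most the rank of $f$ on $A_a$, which gives the factor $e^{-\chi(g)/2}$. It is also at most the rank of $f$ on $A_{a+b'}$, which gives the factor $e^{\chi(g)/2}$.

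**Lemma 3.1** *Let $f$ be computed with $h+1$ hidden layers by at most $2^{m^2}$ gates, each a univariate polynomial of any degree. Then $\rho(f_a)<\frac12$ whenever $|a|=K$.*

**Proof.** Put $\rho_0=0$ and $\rho_j=2^{m^2}\bigl((K+1)^2\rho_{j-1}+e^{-m^3}\bigr)$. Then $\rho_{h+1}=o(1)$. We show for $1\le j\le h+1$ that $j$ hidden layers imply
$$\rho(f_a)\le\rho_j\quad\text{for }k_j^6\le|a|\le K.$$

Consider a gate $\gamma(u)$. Its input satisfies $\rho(u_b)\le\rho_{j-1}$ for $k_j\le|b|\le K$. For $j=1$ this holds because $u$ is affine. For $j>1$ it follows by induction, since $k_j\ge k_{j-1}^6$.

Write $u=u(0)+u'+u''$, where $u'$ collects the terms of degrees $1,\dots,k_j-1$. For some polynomial $G$,
$$\gamma(u)=\gamma(u(0)+u')+u''G.$$
The part $(u''G)_a$ is a sum of at most $(K+1)^2$ products $u''_bG_{a-b}$. By (2), each has measure at most $\rho_{j-1}$.

The part $\gamma(u(0)+u')_a$ is a linear combination of products of the at most $k_j^2$ polynomials $u'_b$. There are at most $(|a|+1)^{k_j^2}$ such products, and each has at least $|a|/k_j$ factors. By Lemma 2.1, every factor has charge at least $1/(2k_j)$ in absolute value. By (2), this part has measure at most
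$$(|a|+1)^{k_j^2}\exp\bigl(-|a|/(4k_j^2)\bigr)\le e^{-k_j^3}\le e^{-m^3},$$
where we used $|a|\ge k_j^6$.

Finally, $f$ is a linear combination of gates and an affine function. Summing over the gates proves the claim. ♠

Let $\|f\|$ be the sum of the absolute coefficients of the squarefree monomials of degree at most $K$ in $f$. This seminorm is submultiplicative.

**Lemma 3.2** *If $g$ is bihomogeneous of the same bidegree as $P^r$ and $\|g-P^r\|\le2^{-n/4}$, then $\rho(g)\ge\frac12$.*

**Proof.** We use the standard decomposition of the operator $U(I)=\sum_{i\notin I}(I\cup\{i\})$ on the subsets of a $\nu$-element set (Proctor, 1982). The space is an orthogonal sum of strings of unit vectors $v_l,\dots,v_{\nu-l}$, with $v_i$ in level $i$. Here $Uv_{\nu-l}=0$, and otherwise $Uv_i$ is $v_{i+1}$ times a factor in $[1,\nu]$. Hence $U^q$ has maximal rank from level $l$ to level $l+q$, and its non-zero singular values lie in $[1,\nu^q]$.

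Call a polynomial in $n'$ variables *well conditioned* if its non-zero singular values lie between $2^{-O(n')}$ and $2^{O(n')}$. We prove by induction that $T_j$ and $P_j^{r_j}$ are well conditioned, with
$$\rho(T_j)=\Omega(1),\qquad\rho(P_j^{r_j})\ge\tfrac12.$$
A variable of charge $\delta$ has measure $1/(2\cosh(\delta/2))$ and non-zero singular value 1. This settles $T_{-1}$ and $T_0$. The claim for $T_{j+1}$ follows from those for $T_{j-1}$ and $P_j^{r_j}$ by taking tensor products. It remains to pass from $T=T_j$ to $P_j^q$, where $q=r_j$.

Let $\delta=\chi(T)$, and let $H$ be the algebra on the variables of $T$. Since a variable divides $T$, we have $T^2=0$ on $H$. The singular value decomposition therefore gives a bihomogeneous orthonormal basis of $H$ consisting of

- *pairs* $e,e'$ with $Te=\lambda e'$, $\lambda>0$ and $Te'=0$, and
- *single vectors* annihilated by $T$.

Give each basis vector of bidegree $a$ the mass $\mu(a)$, computed in $H$. The total mass is 1, and the pairs have mass $\pi=2\cosh(\delta/2)\rho(T)=\Omega(1)$.

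Now $P_j$ acts on the tensor product of $q^3$ copies of $H$. Choosing a pair or a single vector in each copy splits this space into orthogonal invariant blocks. If we draw a block according to its mass, its number $\nu$ of pairs is binomial with parameters $q^3$ and $\pi$. On this block, $P_j=DUD^{-1}$, where $D$ multiplies the subset $I$ by $\prod_{i\in I}\lambda_i$. Since $P_j$ has $q^3$ times as many variables as $T$, and $\nu^q\le2^{q^3}$, it follows that $P_j^q$ is well conditioned.

Within a block, level $l$ has relative mass $B(l)=\binom\nu le^{-\delta l}/(1+e^{-\delta})^\nu$. This binomial distribution is unimodal with maximum $O(\nu^{-1/2})$. Relative to its mass, the block contributes to $\rho(P_j^q)$ at least
$$e^{-|\delta|q/2}\sum_l\min\{B(l),B(l+q)\}\ \ge\ e^{-1/2}\bigl(1-O(q/\sqrt\nu)\bigr),$$
by (1). With probability $1-o(1)$ we have $\nu=\Omega(q^3)$. So $\rho(P_j^q)\ge e^{-1/2}-o(1)>\frac12$, which completes the induction.

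In particular, the non-zero singular values of $P^r$ are at least $2^{-O(\sqrt n)}$. Multiplication by $g-P^r$ has operator norm at most $2^{-n/4}$. Thus no rank in Definition 3.1 decreases when $P^r$ is replaced by $g$. ♠

We now pass to level sets. The use of Lagrange inversion to keep roots at small depth follows (Bhattacharjee *et al.*, 2025). It costs one layer, but the same layer also supplies the $r$-th power.

**Theorem 3.1** *Let $x_0\in[-1,1]^n$. Let $F(x,y)$ be computed with $h$ hidden layers by at most $4^m$ gates, each analytic near the input it receives at $(x_0,y_0)$. Assume $F_y(x_0,y_0)\ne0$, and let $y=\psi(x)$ describe the level set of $F$ near this point. Then, for some multi-index $\alpha$ with $1\le|\alpha|\le K$,*
$$|\partial^\alpha(\psi-p)(x_0)|>2^{-n/2}.$$

**Proof.** Replace every gate by its Taylor polynomial of degree $K$. This preserves the derivatives of $\psi$ up to order $K$ and makes $F$ a polynomial of degree at most $K^h$. Put $\varphi(\xi)=\psi(x_0+\xi)-y_0$ and
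$$G(\xi,y)=y-\frac{F(x_0+\xi,y_0+y)-F(x_0,y_0)}{F_y(x_0,y_0)}.$$
Then $\varphi=G(\xi,\varphi)$. Lagrange inversion for $\varphi=tG(\xi,\varphi)$, evaluated at $t=1$, gives
$$\varphi^r=\sum_{i\ge r}\frac ri\,[y^{i-r}]\,G(\xi,y)^i.$$
Every monomial of $G$ contains $y^2$ or some $\xi_j$, so the $i$-th summand has order at least $i/2$ in $\xi$. This also holds with 1 in place of $r$. It justifies setting $t=1$, and shows that only $i\le2K$ matters up to degree $K$.

Each relevant coefficient is a linear combination of the powers $G(\xi,y_l)^i$ at $2K^{h+1}+1$ interpolation points $y_l$. So, up to degree $K$, the series $\varphi^r$ is computed with $h+1$ hidden layers by $4^mK^{O(1)}\le2^{m^2}$ polynomial gates. Let $a$ be the bidegree of $P^r$. Lemma 3.1 gives $\rho((\varphi^r)_a)<\frac12$.

Suppose the theorem fails, and put $\tilde p(\xi)=p(x_0+\xi)-p(x_0)$. Then $\|\varphi-\tilde p\|\le(n+1)^K2^{-n/2}$. Also $\|\tilde p\|\le p(2,\dots,2)=2^{k-1}$, because $p$ has non-negative coefficients. Hence
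$$\|\varphi^r-\tilde p^{\,r}\|\le r2^K(n+1)^K2^{-n/2}.$$
Since $(\tilde p^{\,r})_a=p^r$, the polynomial $g=(2P(\mathbf 1))^r(\varphi^r)_a$ satisfies
$$\|g-P^r\|\le n^{O(K)}2^{-n/2}\le2^{-n/4}.$$
Lemma 3.2 gives $\rho(g)\ge\frac12$, a contradiction. ♠

## 4 Lower bounds for analog inputs.

In this section $C$ is a spline circuit or a Pfaffian circuit with inputs $(x,y)\in\mathbb R^n\times\mathbb R$, depth $d$ and size $s$. We allow any $s$ with $2^m\le s\le4^m$, so that Proposition 2.1 can be applied. Set
$$\varepsilon_C=2^{-n}\ \text{ for spline circuits},\qquad\varepsilon_C=2^{-s^3}\ \text{ for Pfaffian circuits}.$$
"Measure" now means the uniform probability measure on $[-1,1]^n$.

Fix a node $v$ and a real number $\theta$. Let $S(v,\theta)$ be the set of points at which $u_v=\theta$, $\partial_yu_v\ne0$, and no ancestor of $v$ receives one of its knots as input. Near each of its points $z=(x,y)$, this set is the graph of an analytic function $\psi$. Define $\Psi_\alpha(z)=\partial^\alpha(\psi-p)(x)$. Let $e_i$ be the $i$-th unit vector.

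**Lemma 4.1** *There is a bound $Z$, with $Z=s^{O(1)}$ for spline circuits and $Z=2^{O(s^2)}$ for Pfaffian circuits, such that the following holds for every line $\ell\subset\mathbb R^n$ parallel to some $e_i$ and every real $t$.*

**(a)** *For $|\alpha|<K$, at most $Z$ points of $S(v,\theta)$ above $\ell$ satisfy $\Psi_\alpha=t$ and $\Psi_{\alpha+e_i}\ne0$.*

**(b)** *The set $\{x\in\ell:f_C(x,p(x)+t)>0\}$ has at most $Z$ boundary points in $\ell$.*

**Proof.** Write $u=u_v$ and $E_j=u_y\partial_{x_j}-u_{x_j}\partial_y$. Implicit differentiation gives $\Psi_\alpha=Q_\alpha/u_y^{2|\alpha|}$, where
$$Q_0=y-p(x),\qquad Q_{\alpha+e_j}=u_y\,E_jQ_\alpha-2|\alpha|\,Q_\alpha\,E_ju_y.$$
The points in (a) are non-degenerate solutions, in the plane $\ell\times\mathbb R$, of
$$u=\theta,\qquad Q_\alpha=t\,u_y^{2|\alpha|}. \tag{3}$$

*Spline circuits.* Once a polynomial piece is selected for every ancestor of $v$, both equations have degree $s^{O(1)}$. By Bézout's theorem they have $s^{O(1)}$ non-degenerate solutions. Any $q$ bivariate polynomials of degree $D$ have $O(q^2D^2)$ strict sign patterns (Warren, 1968). Applying this layer by layer shows that only $s^{O(1)}$ selections occur in the plane.

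For (b), each layer cuts each existing interval of $\ell$ into $s^{O(1)}$ parts, on which all values are polynomials of degree $s^{O(1)}$.

*Pfaffian circuits.* List the functions $g_j(u_{v'})$ for all gates $v'$, in topological order. Each first partial derivative of a listed function is a polynomial of degree $O(1)$ in the inputs, that function and the earlier ones. So they form a multivariate Pfaffian chain of length $l=O(s)$. The equations (3) have degree $O(K)$ in the inputs and this chain.

Khovanskii's theorem (Khovanskii, 1991) bounds the number of non-degenerate solutions of such a square system, in one or two variables and with all degrees at most $D$, by $2^{l(l-1)/2}D^2(4D)^l$. This proves (a).

In (b) we have a function on $\ell$ with a chain of length $O(s)$ and degrees $O(K)$. If it is not constant, each of its zeros gives a nearby non-degenerate solution at one of two small regular levels $\pm\delta$. Twice the same bound applies. ♠

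The next proof uses the familiar principle that a small function with few oscillations has small derivatives at most points, as in (Yomdin, 1987).

**Theorem 4.1** *Assume that $u_v$ is computed with at most $h$ hidden layers. Then the set of $x$ for which some $(x,y)\in S(v,\theta)$ satisfies $|y-p(x)|\le\varepsilon_C$ has measure at most $s^{-3}$.*

**Proof.** Put $\Lambda=Z(n+1)^Ks^3$. In both cases $\varepsilon_C\Lambda^K\le2^{-n/2}$. For $|\alpha|<K$, call $x$ *bad for $(\alpha,i)$* if some $z\in S(v,\theta)$ above $x$ satisfies
$$|\Psi_\alpha(z)|\le\varepsilon_C\Lambda^{|\alpha|},\qquad|\Psi_{\alpha+e_i}(z)|>\varepsilon_C\Lambda^{|\alpha|+1}.$$

Above a line $\ell$ parallel to $e_i$, the set $S(v,\theta)$ is a curve with local coordinate $x_i$. Along it, $\Psi_\alpha$ has derivative $\Psi_{\alpha+e_i}$. Integrate over the points $z$ just described. Change of variables and Lemma 4.1 (a) give
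$$\int|\Psi_{\alpha+e_i}|\,dx_i\le2\varepsilon_C\Lambda^{|\alpha|}Z.$$
Thus the bad points of $\ell$ have total length at most $2Z/\Lambda$. There are at most $(n+1)^K$ pairs $(\alpha,i)$, so all bad points together have measure at most $s^{-3}$.

Suppose $x$ is not bad and some $z$ above it has $|\Psi_0(z)|\le\varepsilon_C$. By induction, $|\Psi_\alpha(z)|\le\varepsilon_C\Lambda^{|\alpha|}\le2^{-n/2}$ for all $|\alpha|\le K$. This contradicts Theorem 3.1. ♠

Regard 0 as the only knot of the sink. Call $C$ *generic* if, for almost every $x$, each point $(x,y)$ at which a node $v$ receives one of its knots $\theta$ belongs to $S(v,\theta)$.

**Lemma 4.2** *Almost every choice of thresholds makes $C$ generic.*

**Proof.** Fix $x$ and choose the thresholds in topological order. Suppose that the nodes before $v$ meet knots only for $y$ in a countable set $Y$. The function $u_v(x,\cdot)$ is analytic wherever no ancestor meets a knot. Its critical values there, together with its values on $Y$, form a null set.

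For almost every $t_v$, no knot of $v$ is among these values. All points at which $v$ meets a knot then have the required form, and there are countably many of them. Fubini's theorem exchanges the quantifiers over $x$ and the thresholds. ♠

**Corollary 4.1** *Let $h=d-1$ and $0<t\le\varepsilon_C$. The set of $x$ with*
$$f_C(x,p(x)-t)\le0<f_C(x,p(x)+t)$$
*has measure at most $s^{-3}$.*

**Proof.** Suppose not. After slightly raising the threshold of the sink, both inequalities hold strictly on a set of measure greater than $s^{-3}$. By continuity and Lemma 4.2, we may also assume that $C$ is generic. For almost every $x$ in this set, the intermediate value theorem gives a point $(x,y)\in S(\mathrm{sink},0)$ with $|y-p(x)|\le t$. This contradicts Theorem 4.1. ♠

**Proof of Theorem 1.1 (b), (c).** Apply Corollary 4.1 with $t=\varepsilon_C$ to the circuit computing $y-f_C(x)$. It shows that $|f_C-p|<\varepsilon_C$ only on a set of measure at most $s^{-3}$. For moderate circuits, first apply Proposition 2.1. ♠

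**Proof of Theorem 1.2.**

**(a)** Take $h=d-2$. Let $p^*$ be computed by a $\sigma$-circuit with $d-1$ hidden layers and satisfy $|p^*-p|\le2^{-3n-1}$. Set
$$g(x,y)=\sigma\bigl(2^{5n}(y-p^*(x))\bigr).$$
Suppose a circuit of depth $d$ has error less than $\frac12-2^{-n}$. By Proposition 2.1 and Lemma 4.2, we may replace it by a generic spline circuit $C$ with error at most $\frac12-2^{-n-1}$. Then, for every $x$ in the cube,
$$f_C(x,p(x)+2^{-3n})-f_C(x,p(x)-2^{-3n})\ge2^{-n-1}.$$

The input of each gate is computed with at most $h$ hidden layers. Apply Theorem 4.1 to the at most $s^2$ pairs of a gate and a knot. We find an $x$ for which no gate meets a knot on the interval $|y-p(x)|\le2^{-n}$.

On this interval $f_C(x,\cdot)$ is a polynomial of degree at most $s^d$, bounded by 2. By Markov's inequality for polynomials, its derivative is at most $2^{n+1}s^{2d}$ in absolute value. So the difference above is at most $4s^{2d}2^{-2n}<2^{-n-1}$, a contradiction.

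**(b)** Take $h=d-1$ and $\varepsilon=2^{-s^3}$. Draw $x$ uniformly from the cube, $t$ uniformly from $[\varepsilon/2,\varepsilon]$, and a uniform label $\pm$. Present the point $(x,p(x)\pm t)$. If $p^*$ approximates $p$ within $\varepsilon/4$, then the sign of $y-p^*(x)$ is always correct. By Corollary 4.1, a Pfaffian circuit of depth $d$ is correct for both labels of $(x,t)$ with probability at most $s^{-3}$. ♠

## 5 A lower bound for bit sums.

A circuit for $B_N$ may give different weights to the bits of one block, and it may react to arbitrarily small differences between them. So we cannot round these weights, nor average them as one does for perceptrons (Minsky and Papert, 1969). Instead we show that the circuit cannot tell many distinct random bits from one bit used many times.

Let $C$ be a spline or Pfaffian circuit of size $s$. Its inputs influence it only through the vector $u\in\mathbb R^s$ of their total contributions to the $s$ nodes. Let $W\subseteq\mathbb R^s$ be the set of those $u$ that give a positive output, and let $V\ge1$ bound the VC-dimension of the translates of $W$. Translating $W$ amounts to changing thresholds. We need two known facts.

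- We may take $V=s^{O(1)}$, whatever the weights. See (Goldberg and Jerrum, 1995) for splines and (Karpinski and Macintyre, 1997) for Pfaffian gates.
- For $q$ independent samples and a class of sets of VC-dimension $V$, the expected largest difference between empirical frequency and probability is $O(\sqrt{V/q})$ (Devroye and Lugosi, 2001).

**Lemma 5.1** *Let $C$ have $b$ input blocks $X_1,\dots,X_b\in\{0,1\}^{2N}$, and assume that acceptance depends only on $(\langle X_1\rangle,\dots,\langle X_b\rangle)$. Let $R\ge1$ be an integer, and let $N\ge c_1V^2b^5R^4$ for a sufficiently large constant $c_1$.*

*Then there is a random circuit $D$ with $b$ real inputs, and with the gates and depth of $C$, that has the following property. For each integer vector $a\in[-R,R]^b$, with probability at least $0.99$, we have $f_D(a)>0$ if and only if $C$ accepts the inputs with $\langle X_j\rangle=a_j$ for all $j$.*

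**Proof.** Let $q$ be a sufficiently large constant multiple of $Vb^2R^2$. In each block, set the first $N-R-q$ bits to 1, and let $u_0$ be their total contribution. A *sample* from block $j$ is the weight vector in $\mathbb R^s$ of a uniformly random bit among its last $N$ bits.

For $\kappa,\lambda\in\mathbb N^b$, take independent samples $\omega_j,\omega_{j,1},\omega_{j,2},\dots$ from each block $j$, and define
$$\Pi(\kappa,\lambda)=\Pr\Bigl[u_0+\sum_j\sum_{i\le\kappa_j}\omega_{j,i}+\sum_j\lambda_j\omega_j\in W\Bigr].$$
We claim that, for $\kappa_j\ge q$,
$$|\Pi(\kappa,\lambda)-\Pi(\kappa-e_j,\lambda+e_j)|=O(\sqrt{V/q}). \tag{4}$$

Let $u$ be the sum above without the term $\lambda_j\omega_j$, and put $H=\{\omega:u+\lambda_j\omega\in W\}$. The expected probability of $H$ under a fresh sample is $\Pi(\kappa,\lambda)$. By symmetry, the expected frequency of $H$ among $\omega_{j,1},\dots,\omega_{j,\kappa_j}$ is $\Pr[\omega_{j,1}\in H]$. This equals $\Pi(\kappa-e_j,\lambda+e_j)$, because $\omega_{j,1}$ then occurs with multiplicity $\lambda_j+1$. Although $H$ depends on the samples, it always belongs to a fixed class of VC-dimension at most $V$. This proves (4).

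Let $D$ be the circuit $C$ with the contribution of its inputs replaced by
$$u_0+\sum_j\sum_{i\le q}\omega_{j,i}+\sum_j(a_j+R)\omega_j.$$
This is affine in $a$, so only input weights and thresholds change. Put $\lambda=a+R\mathbf 1$. Then $D$ accepts $a$ with probability $\Pi(q\mathbf 1,\lambda)$. After at most $2bR$ applications of (4), this is within $1/200$ of $\Pi(q\mathbf 1+\lambda,0)$.

In the latter experiment, the sampled positions are distinct except with probability at most $b(q+2R)^2/N\le1/200$. If they are distinct, the sum is the contribution of a boolean input with exactly $N+a_j$ ones in block $j$. ♠

**Proof of Theorem 1.3.** Take $h=d-1$.

**(a)** Feed the affine functions $\langle X_j\rangle/N$ into the circuit of Theorem 1.1 (a), with $\varepsilon=1/(8P(\mathbf 1)N^k)$. By homogeneity, the sink can then form $\langle Y\rangle-P(\langle X_1\rangle,\dots,\langle X_n\rangle)-\frac12$ within $\frac14$.

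**(b), (c)** By Proposition 2.1, it suffices to consider a spline or Pfaffian circuit $C$ that recognizes $B_N$. Put $L=1/\varepsilon_C$, $R=(nL)^k+1$ and $b=n+1$. Then $V^2b^5R^4$ is $2^{O(kn)}$ for spline circuits and $2^{O(ks^3)}$ for Pfaffian circuits. In both cases Lemma 5.1 applies.

By averaging, some fixed circuit $D$ satisfies
$$f_D(a,P(a))\le0<f_D(a,P(a)+1)$$
for at least 98% of all $a\in\{-L,\dots,L-1\}^n$. Rescale its inputs to obtain
$$F(x,y)=f_D\bigl(Lx,\ 2P(\mathbf 1)L^ky+\tfrac12\bigr),$$
and put $t=1/(4P(\mathbf 1)L^k)\le\varepsilon_C$. The set
$$E=\{x:\ F(x,p(x)-t)\le0<F(x,p(x)+t)\}$$
contains at least 98% of the grid points $a/L$.

By Lemma 4.1 (b), the intersection of $E$ with any axis-parallel line has at most $2Z$ boundary points. Take a uniform point of the cube and round its coordinates down to the grid, one at a time. Membership in $E$ changes with probability $O(nZ/L)=o(1)$. Hence $E$ has measure at least $0.9$, contradicting Corollary 4.1. ♠

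## 6 Conclusions and open problems.

A constant-factor increase in depth, as allowed in the known simulations between gate functions, can hide an exponential difference in size. Neither splines, nor Pfaffian gates, nor unbounded weights replace a single layer of standard sigmoids. This holds for analog and for boolean inputs.

The weights of the shallow circuit enter the lower bound only through $Z$. This bound determines the precision, or the input length, at which the separation appears. It does not affect the size lower bound. This is why Khovanskii's estimate suffices, although it is far too weak for a direct oscillation argument.

We leave three problems open.

- We have not solved the zero-counting problem of DasGupta and Schnitger. Is $Z$ quasi-polynomial for $\sigma$-circuits of fixed depth? Our results for arbitrary weights would then need only singly exponential precision and input length.
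- Can the exponent $c=2^{-O(d)}$ be improved to $\Omega(1/d)$?
- Does the boolean hierarchy hold with input length polynomial in $n$? This meets the open depth hierarchy problem for threshold circuits.
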